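# Sparse linear regression with quantized data: optimal worst-case error and tight complexity under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear regression when the $m\times n$ predictor matrix and the measurements are known only up to bounded, otherwise arbitrary, quantization errors. Let the quantized predictors lie in $[-1,1]$, with error at most $\Delta$. If the error bounds may be doubled, a vector as sparse as the sparsest consistent one can be found in time $n^{O(\Delta^{-2}\log m)}$. We prove that, under the randomized Gap Exponential Time Hypothesis, this exponent is optimal up to a constant factor. This holds when $m<n$ is a power of $n$ and $\Delta$ lies between $m^{-1/2+\varepsilon}$ and a small constant. For $m\gtrsim k\ln(en/k)$, we also determine, up to constants, the smallest worst-case $\ell_1$ error for $k$-sparse signals over all such matrices and all decoders. One linear program attains it without knowing the signs of the signal.

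## I. Introduction

Many estimation problems in signal processing and system identification ask for a vector $x$ with few non-zero components that satisfies $Ax=y$, where $A\in\mathbb R^{m,n}$ and $m<n$. Two facts organize this area. Computing the sparsest solution is NP-hard [2]. Yet, for suitable matrices, $\ell_1$ minimization recovers every $k$-sparse vector from $O(k\ln(en/k))$ measurements [3].

Both facts concern an exactly known matrix, whereas data are usually stored or transmitted with few bits. Quantized measurements are commonly handled by $\ell_p$ constraints with large $p$ [4], [5]. Quantized predictors have been treated by dithering, which turns the errors into centered noise [6], [7]. If only a bound on the error of the quantizer is known, one faces a bounded errors-in-variables problem [8], [9].

Cerone, Fosson and Regruto [1] take this last point of view. When the signs of $x$ are known, they compute the consistent vector of least $\ell_1$ norm by linear programming (LP), and they analyze its error through mutual coherence. They leave for future work both unknown signs and conditions sharper than coherence. Two more basic questions remain. How hard is it, at a given precision, to find the sparse consistent vector for which the $\ell_1$ norm is a substitute? And how accurate can any method be?

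This paper addresses both questions for quantized predictors in $[-1,1]$ with error at most $\Delta$. Set
$$k^\star=\lceil 2\Delta^{-2}\ln(4m)\rceil .$$
By classical sampling arguments [10], [11], a $k^\star$-sparse vector that satisfies the doubled error bounds can be found in polynomial time. For $k<k^\star$, exhaustive search takes time about $n^k$. At fixed precision the problem is thus solvable in quasi-polynomial time.

Our main result is that exhaustive search is essentially optimal up to a constant fraction of $k^\star$. Let $n^\varepsilon\le m<n$ and $\ln m\le k\le\min\{ck^\star,m^{1-\varepsilon}\}$. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), time $n^{\Omega(k)}$ is then necessary, even if the error bounds are relaxed by any constant factor. Under the weaker randomized ETH, approximating the sparsity within any constant factor takes time $n^{k/\mathrm{polylog}\,k}$.

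Our second result is unconditional. For $m\gtrsim k\ln(en/k)$, it gives the minimax $\ell_1$ error up to constants. In particular, at fixed precision, a small relative error requires a number of measurements exponential in $k$.

Earlier hardness results for sparse regression [12]–[14], and for sparse covering and decoding [15], [16], do not allow each equation an error proportional to $\|x\|_1$. The closest quasi-polynomial lower bounds concern games. They are proved at constant accuracy for constrained equilibria [17], and with exponent roughly $\epsilon^{-1}\log n$ for free games [18]. We know of no earlier lower bound that matches the exponent $\epsilon^{-2}\log n$ given by sampling.

On the side of accuracy, exponential sample sizes are known for non-sparse worst-case identification [19], and a related square-root barrier appears in data privacy [20]. Our second result sharpens the $\ell_\infty$ guarantee of [5] under oversampling, and adds a converse for all matrices.

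The paper is organized as follows. Section II states the problems. Section III gives the algorithms. Sections IV and V analyze robustness and complexity, respectively. Section VI concludes.

## II. Problem statement

A device computes $y=A\alpha$ and transmits $Z=\mathcal Q(A)$ and $z=\mathcal Q(y)$. The receiver knows only that the entrywise errors are at most $\Delta_A\in(0,1]$ and $\Delta_y\ge0$, respectively. We fix the scale by the range of the quantizer.

**Assumption 1.** $|Z_{ij}|\le1$ for all $i,j$.

Thus $b$ bits per entry correspond to $\Delta_A\approx2^{-b}$. From now on, $k^\star$ is computed with $\Delta=\Delta_A$. For $\Gamma\ge1$, let
$$\mathcal D_\Gamma=\{x\in\mathbb R^n:\ \|Zx-z\|_\infty\le\Gamma(\Delta_A\|x\|_1+\Delta_y)\},\qquad \mathcal D=\mathcal D_1. \tag{1}$$
As $A$ varies, $(Z-A)x$ fills the cube of radius $\Delta_A\|x\|_1$. Hence $\mathcal D$ is exactly the set of vectors consistent with the data [8]. The first problem is that of [1].

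**Problem 1.** Minimize $\|x\|_1$ over $\mathcal D$.

The second asks for sparsity itself, with approximation factors $\sigma,\Gamma\ge1$.

**Problem 2.** Given the data and an integer $k$ such that $\mathcal D$ contains a non-negative $k$-sparse vector, find a $\sigma k$-sparse vector in $\mathcal D_\Gamma$.

The promise includes the sign assumption of [1], while the output may have any signs. Both choices make a lower bound stronger. Running times of algorithms omit factors polynomial in the input length.

## III. A linear programming approach

Following the lifting used in [21], consider the LP
$$\min_{x,t}\ t\quad\text{s.t.}\quad \|x\|_1\le t,\qquad \|Zx-z\|_\infty\le\Delta_At+\Delta_y. \tag{2}$$
Adding $x\succeq0$ and $t=\sum_jx_j$ gives the program of [1].

**Result 1.** If $m<n$, Problem 1 is solved by the single LP (2), without knowledge of the signs.

*Proof.* Every $x\in\mathcal D$ gives a feasible pair $(x,\|x\|_1)$. Conversely, let $(x^\star,t^\star)$ be optimal, and take $0\ne h\in\ker Z$. The piecewise linear function $\gamma\mapsto\|x^\star+\gamma h\|_1$ is unbounded and is at most $t^\star$ at $\gamma=0$. It therefore equals $t^\star$ for some $\gamma$, and the corresponding vector lies in $\mathcal D$. ∎

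The next result applies the sampling method of Maurey, in the form used in [10], [11].

**Result 2.** Let $m<n$.

(i) From any $x\in\mathcal D$, a $k^\star$-sparse vector in $\mathcal D_2$ can be computed in expected polynomial time. It is non-negative if $x$ is.

(ii) Problem 2 with $\sigma=1$ and $\Gamma=2$ is solvable in expected polynomial time if $k\ge k^\star$, and in time $n^k$ otherwise.

(iii) Without sign constraints, a sparsest vector of $\mathcal D$ can be computed exactly in time $n^{O(k^\star)}$.

*Proof.* By Hoeffding's inequality, an average of $k^\star$ independent variables in $[-1,1]$ deviates from its mean by $\Delta_A$ or more with probability at most $1/(2m)$.

For (i), we may assume $x\ne0$ and $k^\star<n$. Draw $k^\star$ independent indices $J_r$ with probabilities $|x_j|/\|x\|_1$, and set
$$x'=\frac{\|x\|_1}{k^\star}\sum_r\operatorname{sgn}(x_{J_r})\,\mathbf e_{J_r}.$$
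Then $\|x'\|_1=\|x\|_1$. With probability at least $1/2$, $\|Z(x'-x)\|_\infty\le\Delta_A\|x\|_1$, so that $x'\in\mathcal D_2$.

For (ii), apply (i) to a solution of the LP, or solve one LP for each support of size $k$.

For (iii), suppose $n\ge k^\star$, and put random signs on $k^\star$ coordinates. With positive probability this gives $w$ with $\|Zw\|_\infty<\Delta_A\|w\|_1$, and large multiples of $w$ lie in $\mathcal D$. In all cases, it suffices to solve one LP for each signed support of size at most $k^\star$. ∎

## IV. Analysis of robustness

In this section, $m<n$ is not required. Let $e_k(\alpha)$ be the $\ell_1$ distance from $\alpha$ to the $k$-sparse vectors, and define
$$H=k\ln\frac{en}{k},\qquad \theta=\min\Big\{1,\sqrt{\ln(m/H)/k}\Big\}.$$

**Theorem 1.** There is an absolute constant $C_0$ such that the following holds for $2\le k\le n/2$ and $m\ge C_0H$.

(i) Let $Z$ have independent uniform $\pm1$ entries. With probability at least $1-e^{-2H}$, for all $z,\Delta_A,\Delta_y$ and all $\alpha\in\mathcal D$, every solution of (2) satisfies
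$$\|x^\star-\alpha\|_1\le 6e_k(\alpha)+152\,\frac{\Delta_A\|\alpha\|_1+\Delta_y}{\theta}.$$

(ii) For every $Z$ satisfying Assumption 1, every decoder $\hat x$ and every $R>0$, there are data $z$ and a non-negative $k$-sparse $\alpha\in\mathcal D$, with $\|\alpha\|_1=R$, such that
$$\|\hat x-\alpha\|_1\ge\frac1{40}\min\Big\{R,\ \frac{\Delta_AR+\Delta_y}{\theta}\Big\}.$$

Since the zero estimate has error $R$, the bounds match up to a constant. Part (i) rests on the following lemma, which uses Mendelson's small-ball method [22]. Part (ii) adapts the entropy method of Spencer [23].

**Lemma 1.** Let $1\le k\le n$, let $m\ge C_0H$, and let $Z$ have independent uniform $\pm1$ entries. With probability at least $1-e^{-2H}$,
$$\|Zh\|_\infty\ge\theta\|h\|_1/76$$
for all $h$ such that $\|h\|_1\le3\|h_S\|_1$ for some set $S$ of size $k$.

*Proof.* Let $a$ be a row of $Z$, and let $r=\min\{k,\lceil\ln(m/H)/20\rceil\}$. By the Paley–Zygmund inequality and symmetry, a sum of weighted random signs is at least half its standard deviation with probability at least $3/32$.

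Split $S$ into $r$ groups of size at most $2k/r$. Apply this fact to each group, and use symmetry outside $S$. With probability at least $p=\frac12(3/32)^r$,
$$\langle a,h\rangle\ge\tfrac12\sqrt{r/(2k)}\,\|h_S\|_1\ge\tfrac16\sqrt{r/(2k)}\,\|h\|_1 .$$
Normalize $h\neq0$ so that
$$\max\big\{\tfrac12\|h\|_2,\ \tfrac16\sqrt{r/(2k)}\,\|h\|_1\big\}=2 .$$
Whichever term is larger, $\mathbb P(\langle a,h\rangle\ge2)\ge p\ge\frac3{64}(H/m)^{1/8}$.

Every normalized $h$ has $\|h\|_2\le4$ and $\|h\|_1\le12\sqrt k$. Hence $\langle\xi,h\rangle$ is at most 16 times the Euclidean norm of the $k$ largest entries of $|\xi|$. If $\xi$ is the sum of the rows of $Z$, its entries are subgaussian and this norm has expectation $O(\sqrt{mH})$.

Let $\phi(u)=\min\{1,(u-1)_+\}$. Symmetrization and contraction [24], followed by the bounded differences inequality, give
$$\frac1m\sum_i\phi((Zh)_i)\ge p-C\sqrt{H/m}$$
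for all normalized $h$, with probability at least $1-e^{-2H}$. The right side is positive if $C_0$ is large. Therefore
$$\|Zh\|_\infty>1\ge\tfrac1{12}\sqrt{r/(2k)}\,\|h\|_1\ge\theta\|h\|_1/76 .\qquad ∎$$

*Proof of Theorem 1.* (i) Let $h=x^\star-\alpha$, and let $S$ contain the $k$ largest entries of $|\alpha|$. Since $\|x^\star\|_1\le t^\star\le\|\alpha\|_1$,
$$\|h\|_1\le2\|h_S\|_1+2e_k(\alpha),\qquad \|Zh\|_\infty\le2(\Delta_A\|\alpha\|_1+\Delta_y).$$
If $\|h\|_1>3\|h_S\|_1$, the first inequality gives $\|h\|_1\le6e_k(\alpha)$. Otherwise, Lemma 1 applies.

(ii) Let $k'=k-1$ and $L=\lfloor(n-1)/k'\rfloor\ge2$, so that $k'\ln L\ge H/8$. Choose $k'$ disjoint groups of $L$ indices in $\{1,\dots,n-1\}$. Let $\xi\in\{0,1\}^n$ select one uniform index from each group, independently.

Set $u^2=8\ln(m/H)$, and let $J_i$ be the integer nearest to $(Z\xi-\mathbb EZ\xi)_i/(2u\sqrt{k'})$. By Hoeffding's inequality,
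$$\mathbb P(|J_i|\ge j)\le2e^{-(2j-1)^2u^2/2}\qquad(j\ge1).$$
Since $p\ln(1/p)\le\min\{\sqrt p,1-p\}$, the entropy of $J_i$ is at most $Ce^{-u^2/4}$. For large $C_0$, the entropy of $(J_1,\dots,J_m)$ is thus at most $CH^2/m\le(k'\ln L)/10$. Consequently, at least $L^{0.9k'}$ vectors $\xi$ share the same value of $(J_1,\dots,J_m)$.

At most $2^{0.47k'}L^{0.1k'}<L^{0.9k'}$ vectors differ from a given one in at most $k'/10$ groups. Hence there are $\xi,\xi'$ with
$$\|\xi-\xi'\|_1\ge k'/5,\qquad \|Z(\xi-\xi')\|_\infty\le2\min\{k',u\sqrt{k'}\}\le8\theta k'.$$

Let $\lambda=\min\{1,(\Delta_AR+\Delta_y)/(4\theta R)\}$ and $\alpha=R((1-\lambda)\mathbf e_n+\lambda\xi/k')$. Define $\alpha'$ in the same way from $\xi'$. Both vectors are non-negative and $k$-sparse, have norm $R$, and are consistent with $z=Z(\alpha+\alpha')/2$. Their distance is at least $\lambda R/5$, so the decoder errs by at least $\lambda R/10$ on one of them. ∎

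**Remark 1.** In the range of Theorem 1, a relative error $\epsilon<1/40$ requires
$$m\ge H\exp\big(k\Delta_A^2/(40\epsilon)^2\big).$$
With $m=O(H)$, the predictors therefore need $\frac12\log_2k-O(1)$ bits. Knowing the signs does not help.

**Remark 2.** The bound in [1, Theorem 1] vanishes with $\Delta_y$ when $\Delta_A$ is fixed. Part (ii), applied after adding zero rows if necessary, shows that this is impossible for the set $\mathcal D$. The proof in [1] describes the feasible set through the unquantized matrix.

## V. Analysis of complexity

We use two standard hypotheses, both for bounded-error randomized algorithms and 3-CNF formulas with $N_0$ clauses.

- **ETH** [25]: for some $\delta_0>0$, satisfiability cannot be decided in time $2^{\delta_0N_0}$.
- **Gap-ETH** [26], [27]: for some $\delta_0,\epsilon_0>0$, time $2^{\delta_0N_0}$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least $\epsilon_0N_0$ clauses.

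Let $m$, $k$ and $1/\Delta\le n$ be integer functions of $n$, computable in time polynomial in $n$, with $k(n+1)\le10k(n)$. We call them *$(\varepsilon,c)$-admissible* if, for all large $n$,
$$n^\varepsilon\le m<n,\qquad \ln m\le k\le\min\{c\,k^\star,\ m^{1-\varepsilon}\}. \tag{3}$$

**Theorem 2.** Fix $\varepsilon\in(0,1)$ and $\Gamma\ge1$. Consider Problem 2 with $\Delta_A=\Delta_y=\Delta$ and all data in $\Delta\mathbb Z$.

(a) Under Gap-ETH, there are $\sigma>1$ and $c,c'>0$ such that, for any $(\varepsilon,c)$-admissible parameters, no randomized algorithm solves it in time $n^{c'k}$.

(b) Under ETH, for every $\sigma\ge1$ there are $c,D>0$ such that, for any $(\varepsilon,c)$-admissible parameters, no randomized algorithm solves it in time $n^{k/(\ln k)^D}$.

Taking $k=\lfloor ck^\star\rfloor$ and using Result 2 gives the following.

**Corollary 1.** Assume Gap-ETH, and fix $a,\varepsilon\in(0,1)$. There is $b_0$ with the following property. Let $m=\lfloor n^a\rfloor$ and $\Delta_A=2^{-b}$, where $b(n)$ is an efficiently computable integer with increments in $\{0,1\}$, and
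$$b_0\le b\le(\tfrac12-\varepsilon)\log_2m$$
for all large $n$. Then the complexity of Problem 2 with $\sigma=1$ and $\Gamma=2$, in the worst case over $k$, is
$$n^{\Theta(4^b\log n)}.$$

The proof first encodes a formula in an affine subspace. It then tests the distance from this subspace by random rows. Gaussian rows would have entries as large as $\sqrt{\ln n}$, and rescaling them into $[-1,1]$ would lose the logarithm in $k^\star$. We instead pass the entries through a sine, as in random Fourier features [28]. At frequency $\rho$, a true solution has a residual of order $\rho^2$. For a formula far from satisfiable, every sparse vector of bounded norm has a residual of order at least $\rho$.

### A. From formulas to affine subspaces

A *projection game* consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$ of size $q\ge2$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(u,w)$ if $\pi_e$ maps the label of $u$ to that of $w$. The *value* is the largest fraction of satisfied edges. We write $N=|E|$.

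Let $\mathcal L$ be the set of $\mu=(\mu_e)_{e\in E}\in\mathbb R^{E\times\Sigma}$ for which there are vectors $\nu_u,\nu_w\in\mathbb R^\Sigma$, one for each vertex, such that every edge $e=(u,w)$ satisfies
$$\mu_e=\nu_u,\qquad \sum_{a:\,\pi_e(a)=a'}\mu_e(a)=\nu_w(a')\quad(a'\in\Sigma),\qquad \sum_a\mu_e(a)=1 .$$
This set is an affine subspace, possibly empty. A labeling that satisfies all edges gives a $0/1$ vector in $\mathcal L$. The converse is a list-decoding argument of the usual kind.

**Lemma 2.** Suppose that the value is at most $\beta$, where $\sigma^2\beta<1$. There is $\kappa=\kappa(\beta,\sigma,q)>0$ such that every $\sigma N$-sparse $\mu$ has $\ell_1$ distance at least $\kappa N$ from $\mathcal L$.

*Proof.* Suppose that $\mu'\in\mathcal L$, with vertex vectors $\nu$, satisfies $\|\mu-\mu'\|_1<\kappa N$. Call $e$ *good* if $\|\mu_e-\mu'_e\|_1<q^{-2}$. The fraction $p$ of good edges is at least $1-\kappa q^2$.

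Give each vertex the list of labels at which $|\nu|\ge q^{-2}$. Let $e=(u,w)$ be good, and let $r_e$ be the size of the support of $\mu_e$. The list of $u$ lies in this support, and the list of $w$ lies in its image under $\pi_e$. Thus both lists have size at most $r_e$.

Since $\nu_w$ sums to one, some $a'$ has $\nu_w(a')\ge1/q$. Some $a\in\pi_e^{-1}(a')$ then has $\nu_u(a)\ge q^{-2}$. The two lists therefore contain a satisfying pair.

Choose labels independently and uniformly from the lists. By Jensen's inequality and $\sum_er_e\le\sigma N$,
$$\beta\ge\frac1N\sum_{e\text{ good}}r_e^{-2}\ge\frac{p^3}{\sigma^2}\ge\frac{(1-\kappa q^2)^3}{\sigma^2}.$$
This is false for small $\kappa$. ∎

### B. From affine subspaces to quantized data

**Lemma 3.** Fix $\varepsilon,\Gamma,q,\beta,\sigma$ with $\sigma^2\beta<1$, and let $\ell=\lfloor\varepsilon\ln n/\ln q\rfloor$. There is $c>0$ such that, for $(\varepsilon,c)$-admissible parameters, a randomized procedure does the following in time polynomial in $n$.

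Given a projection game with $N=k\ell$ edges, it either correctly declares that the value is below one, or outputs data in $\Delta\mathbb Z$ satisfying Assumption 1. In the latter case, with $\Delta_A=\Delta_y=\Delta$ and with probability $1-o(1)$:

- if the value is one, $\mathcal D$ contains a non-negative $k$-sparse vector;
- if the value is at most $\beta$, $\mathcal D_\Gamma$ contains no $\sigma k$-sparse vector.

*Proof.* If $\mathcal L$ is empty, declare that the value is below one. Otherwise, write $\mathcal L=\mu^0+\mathcal V$, where $\mathcal V$ is a linear subspace. Take $\kappa$ from Lemma 2, and define
$$c_1=\frac1{76}\sqrt{\frac{\varepsilon}{2\sigma}},\qquad c_2=\frac\kappa4\sqrt{\frac{\varepsilon}{2q}},\qquad K=\frac{64(\Gamma+1)}{c_1}.$$
Fix a constant $\rho\in(0,1/3]$ such that
$$\rho^2\le\frac{3\kappa}{8K},\qquad \frac{c_2}{\rho}>64(\Gamma+1). \tag{4}$$
Set $s=\lfloor\sigma k\rfloor$ and $\omega=\rho^2\sqrt{\ln m/k}$. Since $k\le ck^\star$, a sufficiently small $c$ ensures
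$$(\Gamma+1)\Delta\le c_1\omega/2. \tag{5}$$

*Step 1: construction.* Split $E$ into $k$ blocks of $\ell$ edges. Create a column $j$ for each block $B$ and each tuple $(a_e)_{e\in B}\in\Sigma^B$. Associate with it the unit vector
$$v_j=\ell^{-1/2}\sum_{e\in B}\mathbf e_{(e,a_e)}\in\mathbb R^{E\times\Sigma}.$$
This uses $kq^\ell\le n$ columns. For the remaining ones, set $v_j=0$. Define
$$v^0=\frac{\mu^0}{k\sqrt\ell},\qquad \mu(x)=k\sqrt\ell\sum_jx_jv_j .$$

We now build an unquantized system $(M,\bar y)$ with two kinds of rows. For $i\le m/2$, draw independent standard Gaussian vectors $g_i$ in $\mathcal V^\perp$, and set
$$M_{ij}=\sin(\rho\langle g_i,v_j\rangle),\qquad \bar y_i=\rho\langle g_i,v^0\rangle .$$
For $i>m/2$, let the $M_{ij}$ be independent and uniform in $\{\pm\rho^2\}$, and set $\bar y_i=0$.

*Step 2: games of value one.* A satisfying labeling selects one column from each block. Let $S$ be the set of these columns, and let $x^0$ equal $1/k$ on $S$ and zero elsewhere. We claim that, with probability $1-o(1)$,
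$$\|Mx^0-\bar y\|_\infty\le8\omega. \tag{6}$$
For the rows of the second kind, this follows from Hoeffding's inequality.

Consider a row of the first kind, and write $\xi_j=\langle g,v_j\rangle$. Since $\mu(x^0)\in\mathcal L$ and $g\perp\mathcal V$, we have $\langle g,v^0\rangle=\frac1k\sum_{j\in S}\xi_j$. The residual is therefore $-F(g)/k$, where
$$F(g)=\sum_{j\in S}\big(\rho\xi_j-\sin(\rho\xi_j)\big).$$
The function $F$ is odd, so it has mean zero. The vectors $v_j$, $j\in S$, are orthonormal, and $1-\cos u\le|u|$. Hence
$$\|\nabla F\|_2^2\le\rho^4\sum_{j\in S}\xi_j^2 .$$

The Maurey–Pisier inequality [29] states that a smooth Lipschitz function $F$ of a standard Gaussian vector, with mean zero, satisfies
$$\mathbb Ee^{\gamma F}\le\mathbb E\exp\big(\pi^2\gamma^2\|\nabla F\|_2^2/8\big).$$
The covariance of $(\xi_j)_{j\in S}$ is at most the identity. Thus $\mathbb E\exp(u\sum_{j\in S}\xi_j^2)\le e^{2uk}$ for $0\le u\le1/4$.

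Choose $\gamma=\frac25\rho^{-2}\sqrt{\ln m/k}$. Since $\ln m\le k$, we obtain $\mathbb Ee^{\gamma F}\le m^{0.4}$. As $\gamma k\omega=\frac25\ln m$,
$$\mathbb P(|F|\ge8k\omega)\le2m^{0.4-3.2}.$$
A union bound over the rows proves (6).

*Step 3: control of the norm.* Apply Lemma 1, with sparsity $s$, to the rows of the second kind. By (3), $\lceil m/2\rceil/(s\ln(en/s))\ge m^{\varepsilon/2}$ for large $n$. Thus, with probability $1-o(1)$,
$$\|Mx-\bar y\|_\infty\ge c_1\omega\|x\|_1\qquad\text{for all $s$-sparse }x. \tag{7}$$

*Step 4: games of value at most $\beta$.* We claim that, with probability $1-o(1)$,
$$\|Mx-\bar y\|_\infty\ge c_2\,\omega/\rho\qquad\text{for all $s$-sparse $x$ with }\|x\|_1\le K. \tag{8}$$

First fix such an $x$. The vector $\mu(x)$ has at most $s\ell\le\sigma N$ non-zero entries. By Lemma 2 and the duality between $\ell_1$ and $\ell_\infty$, there is $h\in\mathcal V^\perp$ with
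$$\|h\|_\infty\le1,\qquad \langle h,\mu(x)-\mu^0\rangle\ge\kappa N .$$
Let $\eta=\sqrt{\varepsilon\ln m/(2qk)}\le1$ and $d=\eta h/\sqrt\ell$. Then
$$\|d\|_2^2\le\frac\varepsilon2\ln m,\qquad |\langle d,v_j\rangle|\le\eta,\qquad \Big\langle d,\sum_jx_jv_j-v^0\Big\rangle\ge\kappa\eta. \tag{9}$$

The residual of $x$ in a row of the first kind is
$$f(g)=\sum_jx_j\sin(\rho\langle g,v_j\rangle)-\rho\langle g,v^0\rangle .$$
Using (9) and the bound $|\cos u\sin w-w|\le|w|u^2/2+|w|^3/6$, we find
$$
\begin{aligned}
\frac{f(g+d)-f(g-d)}2&=\sum_jx_j\cos(\rho\xi_j)\sin(\rho\langle d,v_j\rangle)-\rho\langle d,v^0\rangle\\
&\ge\rho\kappa\eta-\rho^3\eta\sum_j|x_j|\Big(\frac{\xi_j^2}2+\frac16\Big).
\end{aligned}
$$
The last sum has expectation at most $2K/3$. By Markov's inequality and (4), the right side is at least $\rho\kappa\eta/2$ with probability at least $1/2$.

Let $\mathcal E=\{g:|f(g)|\ge\rho\kappa\eta/2\}$. For one of the two signs, it follows that $\mathbb P(g\pm d\in\mathcal E)\ge1/4$. Since $d\in\mathcal V^\perp$, the density of $g\pm d$ relative to $g$ has second moment $e^{\|d\|_2^2}$. The Cauchy–Schwarz inequality and (9) give
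$$\mathbb P(g\in\mathcal E)\ge m^{-\varepsilon/2}/16 .$$

We now let $x$ vary. The set of vectors in (8) has an $\ell_1$ net of radius $\rho\kappa\eta/4$ and size at most
$$n^s\big(12K/(\rho\kappa\eta)\big)^s\le n^{2s}$$
for large $n$. The probability that some point of the net has all its residuals below $\rho\kappa\eta/2$ in absolute value is at most
$$\exp\big(2s\ln n-\lfloor m/2\rfloor m^{-\varepsilon/2}/16\big),$$
which is $o(1)$ by (3). Since $|M_{ij}|\le1$, every vector in the set then has a residual of absolute value at least $\rho\kappa\eta/4=c_2\omega/\rho$. This proves (8).

*Step 5: quantization.* Let $\lambda=\Delta/(32\omega)$. Choose $Z$ and $z$ with entries in $\Delta\mathbb Z$, within $3\Delta/4$ of those of $M$ and $\lambda\bar y$, and with $|Z_{ij}|\le1$. The margin over $\Delta/2$ allows the construction to be carried out in finite precision.

If the value is one, (6) gives
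$$\|Z\lambda x^0-z\|_\infty\le\tfrac34\Delta\lambda+8\omega\lambda+\tfrac34\Delta\le\Delta\lambda+\Delta .$$
Thus $\lambda x^0\in\mathcal D$.

If the value is at most $\beta$, suppose that $\lambda x\in\mathcal D_\Gamma$ for some $s$-sparse $x$. Then
$$\|Mx-\bar y\|_\infty\le(\Gamma+1)(\Delta\|x\|_1+32\omega).$$
Together with (5) and (7), this yields $\|x\|_1\le K$. Substituting back gives $\|Mx-\bar y\|_\infty\le64(\Gamma+1)\omega$, which contradicts (8) and (4). ∎

### C. Proof of Theorem 2

Given a game with $N$ edges, take the least sufficiently large $n$ with $k\ell\ge N$. Since $k(n+1)\le10k(n)$, we have $k\ln n=\Theta(N)$. Since $k\ge\varepsilon\ln n$, any time polynomial in $n$ is $2^{O(\sqrt N)}$, and $\ln k=\Omega(\ln N)$.

Repeat each edge $r$ or $r+1$ times, for a suitable $r\ge1$, to obtain exactly $k\ell$ edges. Value one is preserved, and a value at most $\beta_0$ becomes at most $\beta=2\beta_0/(1+\beta_0)$.

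Assume $\sigma^2\beta<1$. Apply Lemma 3, run the supposed algorithm for its allotted time, and check its output. This distinguishes value one from value at most $\beta_0$.

(a) Given a formula, join each clause to its three variable occurrences. Label a clause by one of its satisfying assignments, and a variable by a truth value. After padding the alphabets, this is a projection game with $N=3N_0$ and $q=8$. Its value is one if the formula is satisfiable, and at most $\beta_0=1-\epsilon_0/3$ in the other case of Gap-ETH.

Choose $\sigma>1$ with $\sigma^2\beta<1$. The total time is $2^{O(c'N_0)+O(\sqrt{N_0})}$, which contradicts Gap-ETH for small $c'$.

(b) We use the following theorem of Bafna, Minzer, Vyas and Yun [30]. For every $\beta_0>0$, there are constants $q,D_0$ and a polynomial-time reduction from 3-CNF formulas of size $N_0$ to projection games with alphabet size $q$ and at most $N_0(\ln N_0)^{D_0}$ edges. Satisfiable formulas give value one, and unsatisfiable formulas give value at most $\beta_0$.

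Take $\beta_0=1/(4\sigma^2)$ and $D=D_0+1$. The total time is $2^{O(N/(\ln N)^D)}=2^{o(N_0)}$, which contradicts ETH. ∎

**Remark 3.** The construction also applies to zero-sum games. By (6), we may reject whenever $\|\bar y\|_\infty>2$. Otherwise, stack the matrices $\pm(M-\bar y\mathbf 1^T)/3$ to obtain a loss matrix with entries in $[-1,1]$. A mixed column strategy $x$ has loss $\|Mx-\bar y\|_\infty/3$.

Let $\epsilon=8\omega/3$, so that $k=\Theta(\epsilon^{-2}\ln m)$. Under (6), the strategy $x^0$ is $\epsilon$-optimal, and every $\Gamma\epsilon$-optimal strategy has loss at most $(\Gamma+1)\epsilon$. Under (8), no $k$-sparse strategy has such a small loss.

Thus, under Gap-ETH and for $m,k$ as in Theorem 2, finding a $\Gamma\epsilon$-optimal strategy as sparse as the sparsest $\epsilon$-optimal one takes time $n^{\Omega(\epsilon^{-2}\log n)}$. This matches the enumeration based on [10], [11].

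## VI. Conclusions

For bounded predictors with worst-case quantization errors, the sparsity level $\Delta^{-2}\ln m$ separates two regimes. Above it, LP and sampling give a sparse vector that satisfies the doubled error bounds, but no matrix permits uniformly accurate recovery. Well below it, and with enough measurements, one LP recovers every sparse signal from a random sign matrix. For arbitrary matrices in the range (3), exhaustive search is optimal up to a constant in the exponent, under Gap-ETH.

Three points remain open: the leading constant in the exponent, the complexity at fewer than $b_0$ bits, and the removal of the polylogarithmic loss for large approximation factors.

## References

[1] V. Cerone, S. M. Fosson, D. Regruto, "A linear programming approach to sparse linear regression with quantized data," arXiv:1903.07156, 2019.

[2] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, 1995.

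[3] S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[4] L. Jacques, D. Hammond, J. Fadili, "Dequantizing compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[5] S. Dirksen, G. Lecué, H. Rauhut, "On the gap between restricted isometry properties and sparse recovery conditions," *IEEE Trans. Inf. Theory*, 2018.

[6] J. Chen, M. K. Ng, D. Wang, "Quantizing heavy-tailed data in statistical estimation," arXiv:2212.14562.

[7] D. Hill, M. Slawski, "Linear regression from 1-bit quantized data," arXiv:2603.28989, 2026.

[8] W. Oettli, W. Prager, "Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides," *Numer. Math.*, 1964.

[9] M. Rosenbaum, A. B. Tsybakov, "Sparse recovery under matrix uncertainty," *Ann. Statist.*, 2010.

[10] I. Althöfer, "On sparse approximations to randomized strategies and convex combinations," *Linear Algebra Appl.*, 1994.

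[11] R. Lipton, N. Young, "Simple strategies for large zero-sum games with applications to complexity theory," *STOC*, 1994.

[12] D. Foster, H. Karloff, J. Thaler, "Variable selection is hard," *COLT*, 2015.

[13] A. Gupte, V. Vaikuntanathan, "The fine-grained hardness of sparse linear regression," arXiv:2106.03131, 2021.

[14] H. Lin, V. Mirrokni, D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[15] P. Manurangsi, "Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems," *SODA*, 2020.

[16] R. Gupta, B. Lin, X. Zheng, "Tight lower bound for approximating parametrized maximum likelihood decoding under ETH," arXiv:2605.08797, 2026.

[17] A. Deligkas, J. Fearnley, R. Savani, "Inapproximability results for constrained approximate Nash equilibria," *Inf. Comput.*, 2018.

[18] S. Aaronson, R. Impagliazzo, D. Moshkovitz, "AM with multiple Merlins," *CCC*, 2014.

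[19] M. Dahleh, T. Theodosopoulos, J. Tsitsiklis, "The sample complexity of worst-case identification of FIR linear systems," *Systems Control Lett.*, 1993.

[20] I. Dinur, K. Nissim, "Revealing information while preserving privacy," *PODS*, 2003.

[21] A. Belloni, M. Rosenbaum, A. B. Tsybakov, "Linear and conic programming estimators in high dimensional errors-in-variables models," *J. R. Stat. Soc. B*, 2017.

[22] S. Mendelson, "Learning without concentration," *J. ACM*, 2015.

[23] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, 1985.

[24] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[25] R. Impagliazzo, R. Paturi, F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

[26] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

[27] P. Manurangsi, P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," *ICALP*, 2017.

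[28] A. Rahimi, B. Recht, "Random features for large-scale kernel machines," *NIPS*, 2007.

[29] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," Lecture Notes in Math. 1206, Springer, 1986.

[30] M. Bafna, D. Minzer, N. Vyas, Z. Yun, "Quasi-linear size PCPs with small soundness from HDX," *STOC*, 2025.
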